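# Recovery of conditional probabilities with the hinge loss for metric and similarity learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With the hinge loss, the true metric in metric and similarity learning is the sign of $1-2\langle P_x,P_{x'}\rangle$, where $P_x$ is the vector of the $m$ conditional class probabilities. It has been suggested that an embedding trained with this loss therefore learns $P_x$, although only a sign is fitted. We determine when this is so, assuming that $P_X$ has a density bounded above and below on the simplex. If similar pairs receive weight $w$ and $m\ge3$, small excess risk forces a simplex-valued embedding towards $P_x$ exactly when $w>m-2$ and $w\ne m-1$. For all other weights, including the usual $w=1$, near-minimizers can collapse to a constant. The unweighted *metric* nevertheless determines the sorted probabilities wherever one class has probability above $1/2$, and it does so exactly when $m\ge4$. In both positive results, excess risk $\epsilon$ gives error $O(\epsilon^{1/3})$ on compact subsets of the recoverable region, and this exponent is optimal. The proofs rest on a sharp rigidity estimate for the signs of a bilinear form.

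## 1 Introduction

Metric and similarity learning looks for a function $d$ on $\mathcal X\times\mathcal X$ that is negative on pairs with equal labels and positive on other pairs. Let $(X,Y)$ and $(X',Y')$ be independent with law $\rho$ on $\mathcal X\times\{1,\dots,m\}$. Given a weight $w>0$ for similar pairs, the generalization error with the hinge loss is
$$\mathcal E(d)=\mathbb E\big[w\mathbf 1_{[Y=Y']}(1+d(X,X'))_++\mathbf 1_{[Y\ne Y']}(1-d(X,X'))_+\big].$$
Let $\Delta\subset\mathbb R^m$ be the probability simplex and $P_x\in\Delta$ the law of $Y$ given $X=x$. The minimizer of $\mathcal E$, called the true metric, is
$$d_\rho(x,x')=\operatorname{sgn}\big(\gamma-\langle P_x,P_{x'}\rangle\big),\qquad \gamma=\frac1{1+w}.\tag{1.1}$$

Zhou, Wang and Zhou [18] derived (1.1) for $w=1$ and used it to bound the excess risk $\mathcal E(d)-\mathcal E(d_\rho)$ of structured ReLU networks. Their practical model is $F_a(1-2\langle g(x),g(x')\rangle)$, where $g$ takes values in $\Delta$ and $F_a$ is a ramp that tends to the sign function as $a\to0$. They interpret (1.1) as saying that training an embedding with the hinge loss amounts to learning $P_x$. However, (1.1) only shows that $g=P$ is one minimizer. In ordinary classification the hinge loss is the standard example of a loss that cannot estimate conditional probabilities [3]. This raises the question of *whether the hinge loss on pairs really learns $P_x$*.

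Earlier recovery results are of two kinds. Breuel [4] and Nguyen, Ibrahim and Fu [14] recover probabilities from the *values* $\langle P_x,P_{x'}\rangle$, which [14] fits with the logistic loss. Bao et al. [2] and Waida and Kanamori [17] work with pairwise classification errors and recover *decision boundaries*. Neither kind extracts probabilities from signs.

In geometry, Uhlhorn [16] and Molnár [13] showed that bijections that preserve orthogonality exactly are induced by (semi)linear maps. The closest result to ours is that of Goaoc et al. [9]: two compactly supported planar measures that charge no line, have supports with interior and generate exactly the same order types are projectively equivalent. Approximate statements are known for specially constructed extensions of finite configurations [10], for ordinal embedding [1], and for maps that nearly preserve absolute inner products [5]. An excess risk bound supplies much less than these results assume. The embedding is merely measurable, some signs are wrong, and the errors are controlled only on average.

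We answer the question when $P_X$ has a density bounded above and below. Our contributions are the following.

- We show that, for $m\ge3$ and $w\ne m-1$, every embedding with excess risk $\epsilon$ is within $O(\sqrt\epsilon)$ of $P$ after an isometry of the bilinear form behind (1.1) (Theorem 1). For $w=1$ this isometry is a Lorentz transformation.
- We show that the embedding itself must approach $P$, up to a permutation of labels, if and only if $w>m-2$ and $w\ne m-1$ (Theorem 2). The isolated exception $w=m-1$ is the weight that balances similar and dissimilar pairs for equally likely classes.
- For $w=1$ we show that a metric of small excess risk, of any architecture, determines the sorted probabilities if and only if $m\ge4$ (Theorem 3). In Theorems 2 and 3 the error is $O(\epsilon^{1/3})$, and this is optimal (Theorem 4).

All errors are measured on compact subsets of the region (2.1) below, outside which recovery is impossible. Section 2 proves the rigidity estimate, Section 3 treats recovery, and Section 4 concludes.

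## 2 Rigidity analysis for the structured metric

Write $e_1,\dots,e_m$ for the vertices of $\Delta$, $o$ for its centre, and $[v]=v/|v|$. Topological terms for subsets of $\Delta$ are relative to $\Delta$, and $\Delta^\circ$ is the set of its points with positive coordinates.

**Assumption 1.** The law of $P_X$ has a density with respect to the uniform distribution on $\Delta$, with values in $[1/\Lambda,\Lambda]$ for some $\Lambda>1$.

Constants $c,C$ may depend on $m,w,\Lambda$ and on fixed sets, but not otherwise on $\rho$, $d$ or $g$. In this section $m\ge3$, $w\ne m-1$, and Assumption 1 holds.

### 2.1 Bilinear form of the true metric

Define
$$B(v,v')=\langle v,v'\rangle-\gamma\langle\mathbf 1,v\rangle\langle\mathbf 1,v'\rangle,$$
and let $O(B)$ be the group of matrices that preserve $B$. The form is positive definite for $\gamma<1/m$ and has signature $(m-1,1)$ for $\gamma>1/m$.

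Given $x,x'$, the conditional risk is convex in $d$, attains its minimum in $[-1,1]$, and is affine there with slope $(1+w)B(P_x,P_{x'})$. This gives (1.1). It also shows that a value of $d$ that is zero or has the wrong sign costs at least $(1+w)|B(P_x,P_{x'})|$.

An *embedding* is a measurable map $g:\mathcal X\to\Delta$. It *represents* $d$ if $\operatorname{sgn}d(x,x')=-\operatorname{sgn}B(g(x),g(x'))$. This covers the practical model of [18] for every $a>0$.

A vector $P$ with $\max_iP_i<\gamma$ is dissimilar to every vector, and one with $\min_iP_i>\gamma$ is similar to every vector. Such vectors can be moved without changing the metric. Up to a null set, recovery is therefore possible only on
$$\mathcal R=\{P\in\Delta:\ \min_iP_i<\gamma<\max_iP_i<1\}.\tag{2.1}$$
For $\gamma\ge1/2$ the connected components of $\mathcal R$ are the corners $\mathcal C_i=\{\gamma<P_i<1\}$. For $\gamma<1/2$ the set $\mathcal R$ is connected. Indeed, apart from the vertices it is the union of the convex sets $\{P_i>\gamma\}$ if $\gamma>1/m$, or $\{P_i<\gamma\}$ if $\gamma<1/m$, and any two of these meet.

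For $K\subset\Delta$ put $\|f\|_K^2=\mathbb E[|f(X)|^2\mathbf 1_{[P_X\in K]}]$. We measure sign errors by
$$\omega_g(x)=\operatorname{Prob}\{B(P_x,P_{X'})B(g(x),g(X'))\le0\},\qquad D(g)=\|\omega_g\|_{L^2(\rho_X)}.$$

**Lemma 1.** (a) If $g$ represents $d$, then $D(g)^2\le C(\mathcal E(d)-\mathcal E(d_\rho))$.

(b) Let $\tilde\rho$ satisfy Assumption 1 and have marginal $\rho_X$ and conditional probabilities $\tilde P$. If some $d$ has excess risk at most $\epsilon$ under both $\rho$ and $\tilde\rho$, then $D(\tilde P)^2\le C\epsilon$.

**Proof.** For $Q\in\Delta$, the affine function $B(Q,\cdot)$ equals $1/m-\gamma\neq0$ at $o$. So either it is bounded away from zero on $\Delta$, or its gradient is. Hence
$$\operatorname{Prob}\{|B(Q,P_{X'})|\le t\}\le Ct\qquad(Q\in\Delta,\ t>0).\tag{2.2}$$
Let $\epsilon(x)$ be the excess risk given $X=x$, summed over the two distributions in case (b). Then $\omega_g(x)\le Ct+\epsilon(x)/t$ for all $t>0$, with $g=\tilde P$ in case (b). Optimize in $t$, square and integrate. ∎

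### 2.2 Local rigidity of signs

Write $v=(a,b,c)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$ and
$$\beta(v,v')=\langle a,a'\rangle+bc'+cb'=\langle v,Jv'\rangle,$$
where $J$ exchanges the last two coordinates. For $z=(a,b)\in\mathbb R^{m-1}$ let $\hat z=(a,b,1)$ and $H_z=\{z':\beta(\hat z,\hat z')=0\}$.

A *configuration* over $G\subset\mathbb R^{m-1}$ is a measure on points $(z,v)\in G\times S^{m-1}$ whose first marginal is Lebesgue measure. Its *displacement* is $u=|\hat z|v-\hat z$, and $\bar u(z)$ is the conditional mean of $u$ given $z$.

For two configurations $\mu,\mu'$, a pair of points is an *error* if $\beta(\hat z,\hat z')\beta(v,v')\le0$. Let $\omega(z,v)$ be the $\mu'$-measure of the points that form an error with $(z,v)$, and define $\omega'$ symmetrically. Unmarked norms of functions are $L^2$ norms.

The first lemma bounds one displacement by a compact image of the other, up to a small remainder.

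**Lemma 2.** Let $G$ be a bounded Borel set and $G'$ a bounded open set that meets $H_z$ for every $z\in\overline G$. There are constants $c,C$ and a compact operator $\mathcal K$ from $L^2(G';\mathbb R^m)$ to a Hilbert space with the following property. For configurations over $G$ and $G'$ with $\|u'\|\le c$, and for every $L\ge C$,
$$\|u\|\le C\big(L\|\omega\|+\|\mathcal K\bar u'\|+L^{-1/3}\|u'\|\big).$$

**Proof.** For $f$ supported in $G'$, consider the Radon transform
$$Rf(a,b)=\int f(a',-b-\langle a,a'\rangle)\,da'$$
on a strip $\{|a|\le C\}\times\mathbb R$ containing $G$. By Hölder's inequality and Fubini's theorem, $R$ is bounded in every $L^s$ norm. The Fourier transform of $Rf$ in $b$ is $\hat f(-\xi a,-\xi)$. Frequencies $|\xi|>N$ therefore contribute at most $CN^{2-m}\|f\|^2$ to $\|Rf\|^2$. The contribution of $|\xi|\le N$ tends to zero when $f$ tends weakly to zero, by bounded convergence. Hence $R$ is compact in $L^2$.

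Choose $0\le\psi\in C_c^\infty(G')$ that does not vanish identically on any $H_z$ with $z\in\overline G$. The matrix $A(z)=R(\psi\,\hat z'\hat z'^{\top})(z)$ is continuous in $z$ and has kernel $\mathbb RJ\hat z$. Fix $(z,v)$ and put $\tilde z=\hat z+u$. Then
$$\operatorname{dist}(\tilde z,\mathbb R\hat z)\le C|A(z)J\tilde z|.$$
Write each coordinate of $\psi\hat z'$ as a difference of two nonnegative functions $\phi\in C_c^\infty(G')$. For each of these finitely many $\phi$ we must bound $I(0)$, where
$$I(t)=R\big(\phi\,\beta(\tilde z,\hat z')\big)(a,b-t).$$
The function $I$ is Lipschitz, uniformly in $(z,v)$.

Let $h>L\omega(z,v)$ and $E=\{0<\beta(\hat z,\hat z')<h\}$. On $E$ we have $\beta(\tilde z,\hat z'+u')\ge-C(|u|+|u'|)\mathbf 1_{\rm error}$. Therefore
$$\frac1h\int_0^hI(t)\,dt\ge-\frac Ch\int_E(|u|+|u'|)\mathbf 1_{\rm error}\,d\mu'-\frac Ch\int_0^h|R(\phi\bar u')(a,b-t)|\,dt.$$
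The opposite slab gives the corresponding upper bound for the mean of $I$ over $(-h,0)$.

Let $\chi(z')$ be the conditional mean of $|u'|^{3/2}$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator in $b$. Apply Hölder's inequality with exponents $3$ and $3/2$, and let $h\downarrow L\omega$. This gives
$$\operatorname{dist}(\tilde z,\mathbb R\hat z)\le C\Big(L\omega+\frac{|u|}L+L^{-1/3}(\mathcal MR\chi(z))^{2/3}+\sum_\phi\mathcal MR(\phi\bar u')(z)\Big).\tag{2.3}$$

Fix a small $c_1>0$. Since $|\tilde z|=|\hat z|$, we have $|u|\le C\operatorname{dist}(\tilde z,\mathbb R\hat z)$ unless $|\tilde z+\hat z|\le c_1$. In the latter case, note that $|\beta(\hat z,\hat z')|$ is bounded below on at least half of $G'$. Every point there with $|u'|\le c_1$ is an error. If $c$ is small, then $\omega\ge|G'|/4$, and so $|u|\le C\omega$.

Thus (2.3) always holds with $|u|$ on the left, and for large $L$ the term $|u|/L$ can be absorbed. Take $L^2$ norms and use the boundedness of $\mathcal M$ on $L^2$ and $L^{4/3}$. Since $\|\chi\|_{4/3}^{2/3}\le\|u'\|$, the claim follows with $\mathcal Kf=(R(\phi f))_\phi$. ∎

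Let $\Omega=\{|a|<1,\ |b|<1+|a|\}$. This set is open and connected. As $z'$ runs over $\Omega$, the values of $b'+\langle a,a'\rangle$ fill $(-2-|a|,2+|a|)$. Hence $H_z$ meets $\Omega$ for all $z\in\overline\Omega$, and Lemma 2 applies with $G=G'=\Omega$.

For invertible $T$ put $T^*=JT^{-\top}J$. Replacing $(v,v')$ by $([Tv],[T^*v'])$ does not change the errors. Let $\sigma(T)$ be the sum of the norms over $\Omega$ of the two displacements after this replacement. Let $\mathbb B_n\subset\mathbb R^{m-1}$ be the centred ball of radius $n\ge3$.

The next lemma uses the radial isotropic position of Tyler [15] and Forster [6]. It also uses the spectral gap of the spherical Radon transform, which is applied to a different problem in [12].

**Lemma 3.** If $\mu_n,\mu_n'$ are configurations over $\mathbb B_n$ with $\|\omega_n\|\to0$, then $\inf_T\sigma_n(T)\to0$ along a subsequence.

**Proof.** Extend the configurations outside $\mathbb B_n$ by $v=[\hat z]$. Weight them by $|\hat z|^{-m}$, normalize, and sample from them independently. With independent random signs put
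$$(Z,V_n)=\pm([\hat z],v),\qquad (Z',V_n')=\pm(J[\hat z'],Jv').$$
Then $Z,Z'$ are uniform on the sphere, and $\operatorname{Prob}\{\langle Z,Z'\rangle\langle V_n,V_n'\rangle\le0\}\to0$. This remains true when $V_n$ is replaced by a uniform point $U_n$ of a sufficiently small cap around it.

Since $U_n$ has a bounded density, $\mathbb E\log|TU_n|\ge\log\|T\|-C_n$. This function of $T$ therefore has a minimizer $T_n$ on $\{\det T=1\}$. Stationarity gives $\mathbb E[T_nU_n][T_nU_n]^\top=I/m$. Along a subsequence, $(Z,[T_nU_n])$ and $(Z',[T_n^{-\top}V_n'])$ converge in law to independent pairs $(Z,V)$ and $(Z',V')$ with
$$\mathbb EVV^\top=I/m,\qquad\langle Z,Z'\rangle\langle V,V'\rangle\ge0\quad\text{a.s.}\tag{2.4}$$

Let $\mathcal F_tf(y)$ be the mean of $f$ over $\{y'\in S^{m-1}:\langle y,y'\rangle=t\}$. These operators are contractions on $L^2$ and are strongly continuous in $t$. By the Funk–Hecke formula [11], $\mathcal F_0$ annihilates odd harmonics and multiplies harmonics of degree $2j$ by
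$$(-1)^j\prod_{i=1}^j\frac{2i-1}{m+2i-3}.$$
On functions of mean zero its norm is thus $1/(m-1)$, attained only in degree two.

For bounded $\phi,\phi'\ge0$ put $f=\mathbb E[\phi(V)V\mid Z]$ and $f'=\mathbb E[\phi'(V')V'\mid Z']$. By (2.4), $t\langle f,\mathcal F_tf'\rangle\ge0$ for almost every $t$. Hence $\langle f,\mathcal F_0f'\rangle=0$, and by linearity this holds for all bounded $\phi,\phi'$.

Apply this to coordinate functions and sum. Put $W=\mathbb E[VV^\top\mid Z]$ and $W_0=W-\mathbb EW$, and define $W',W_0'$ likewise. We obtain
$$0=\langle W,\mathcal F_0W'\rangle=\frac1m+\langle W_0,\mathcal F_0W_0'\rangle\ge\frac1m-\frac{\|W_0\|\|W_0'\|}{m-1}\ge0.$$
The last step holds because a positive semidefinite matrix of trace one has squared Frobenius norm in $[1/m,1]$, so that $\|W_0\|^2,\|W_0'\|^2\le1-1/m$.

Equality holds throughout. Hence $W=W'$, its entries are quadratic forms, and its values are rank-one projections. For fixed $y$, the quadratic form $y'\mapsto\operatorname{tr}W(y)W(y')$ is nonnegative, vanishes on $y^\perp$, and equals $1$ at $y$. It is therefore $\langle y,y'\rangle^2$.

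Wigner's theorem states that a map of real projective space preserving $\langle y,y'\rangle^2$ is induced by an orthogonal matrix $O$ (see [8]). Thus $V=\pm OZ$ and $V'=\pm OZ'$. The two signs are independent and equal by (2.4), so they are constant. Absorbing $\pm O$ into $T_n$ gives $[T_n^{-\top}V_n']-Z'\to0$ in probability.

Finally, any limit in law $(Z,V)$ of the unperturbed pair $(Z,[T_nV_n])$ satisfies $\langle Z,Z'\rangle\langle V,Z'\rangle\ge0$ almost surely. This forces $V=Z$. Hence $\sigma_n(T_n)\to0$. ∎

We next solve the linearized problem. Equip $\Sigma=\{(z,z')\in\Omega^2:z'\in H_z\}$ with the measure $da\,db\,da'=da\,da'\,db'$, and write $M^\dagger=JM^\top J$.

**Lemma 4.** Suppose $f,f'\in L^2(\Omega;\mathbb R^m)$ satisfy $\beta(f(z),\hat z')+\beta(\hat z,f'(z'))=0$ almost everywhere on $\Sigma$. Then there is a matrix $M$ such that, almost everywhere,
$$f(z)-M\hat z\in\mathbb R\hat z,\qquad f'(z')+M^\dagger\hat z'\in\mathbb R\hat z'.$$

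**Proof.** Subtracting $f_m(z)\hat z$, we may assume $f=(F,0)$. For almost every $z'\in\Omega$, the function $\langle F,\nu\rangle$ is affine on $H_{z'}\cap\Omega$, where $\nu=(a',1)$ is the normal of $H_{z'}$. So near any point of $\Omega$,
$$\langle\partial_\xi^2F,\nu\rangle=0$$
in the sense of distributions, for all $\nu$ in an open cone and all $\xi\perp\nu$. Substituting $\xi=|\nu|^2y-\langle y,\nu\rangle\nu$ turns this into a polynomial identity in $(y,\nu)$. It therefore holds for all orthogonal $\xi,\nu$.

Thus the quadratic map $\xi\mapsto\partial_\xi^2F$ is parallel to $\xi$. Since $m-1\ge2$, it equals a linear form times $\xi$. That is,
$$\partial_i\partial_jF_l=\delta_{il}\theta_j+\delta_{jl}\theta_i$$
for some distributions $\theta_j$. Let $i\ne j$. Computing $\partial_i\partial_j^2F_i$ in two ways gives $\partial_j\theta_j=0$. Computing $\partial_j\partial_i^2F_i$ gives $2\partial_j\theta_i=\partial_i\theta_j$, and exchanging $i,j$ shows that both sides vanish.

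Hence $\theta$ is constant and $F(z)=F_0+F_1z+\langle\theta,z\rangle z$. The first assertion holds with $M=\begin{pmatrix}F_1&F_0\\-\theta^\top&0\end{pmatrix}$. It follows that $\beta(\hat z,f'(z')+M^\dagger\hat z')=0$ for almost all $z$ in an open part of $H_{z'}$, which gives the second. ∎

The next estimate is a nonlocal analogue of the geometric rigidity estimate of Friesecke, James and Müller [7].

**Proposition 1 (Local rigidity).** There are $n_0$ and $C$, depending only on $m$, with the following property. If $\delta>0$ and two configurations over $\mathbb B_{n_0}$ satisfy $\|\omega\|+\|\omega'\|\le\delta$, then $\sigma(T)\le C\delta$ for some invertible $T$.

**Proof.** Otherwise there are configurations over $\mathbb B_n$ with error bounds $\delta_n$ and $s_n:=\inf_T\sigma_n(T)\ge n\delta_n$. Since $s_n$ is bounded, $\delta_n\to0$. By Lemma 3 we may assume $s_n\to0$.

Transform the configurations so that $\sigma_n(I)\le2s_n$, and restrict them to $\Omega$. Along a subsequence, $\bar u_n/s_n$ and $\bar u_n'/s_n$ converge weakly to some $f$ and $f'$. The identity $2\langle u_n,\hat z\rangle=-|u_n|^2$ gives $f(z)\perp\hat z$, and likewise $f'(z')\perp\hat z'$.

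Put $h_n=\sqrt{s_n\delta_n}$ and
$$\pi_n=h_n^{-1}\mathbf 1_{[0<\beta(\hat z,\hat z')<h_n]}\,\mu_n\otimes\mu_n'.$$
The marginals of $\pi_n$ are at most $C\mu_n$ and $C\mu_n'$, and the errors have $\pi_n$-measure at most $C\delta_n/h_n\to0$. For $0\le\phi\in C_c^\infty(\Omega^2)$, the Cauchy–Schwarz inequality gives
$$\int\phi\,\beta(\hat z+u_n,\hat z'+u_n')\,d\pi_n\ge-C\int(|u_n|+|u_n'|)\mathbf 1_{\rm error}\,d\pi_n=-o(s_n).$$
On the left, the term $\beta(\hat z,\hat z')$ contributes $O(h_n)=o(s_n)$, and $\beta(u_n,u_n')$ contributes $O(s_n^2)$. In each linear term, integrating out the other variable leaves a uniformly convergent test function. Dividing by $s_n$, we obtain
$$\int_\Sigma\phi\,\big(\beta(f(z),\hat z')+\beta(\hat z,f'(z'))\big)\ge0.$$
The opposite slab gives the reverse inequality. By Lemma 4, $f=\Pi_zM\hat z$ and $f'=-\Pi_{z'}M^\dagger\hat z'$, where $\Pi_z$ is the orthogonal projection onto $\hat z^\perp$.

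Now apply $T_n=e^{-s_nM}$, for which $T_n^*=e^{s_nM^\dagger}$. The first displacement becomes $u_n-s_nf+O(s_n|u_n|+s_n^2)$, and the second changes in the same way with $f'$. After division by $s_n$, both conditional means tend weakly to zero. Lemma 2, applied in both directions, gives
$$\sigma_n(T_n)\le C\big(L\delta_n+o(s_n)+L^{-1/3}\sigma_n(T_n)\big).$$
For a large fixed $L$ this yields $\sigma_n(T_n)=o(s_n)$, contradicting the definition of $s_n$. ∎

### 2.3 Error analysis

To join the local estimates we need to know that $T$ is nearly unique.

**Lemma 5.** For each nonempty open $N\subset\Delta$ there is $c_N>0$ with the following property. Suppose $T,T'$ are invertible, $t\le c_N$, and
$$\operatorname{Prob}\big\{P_X\in N,\ |[Tg(X)]-[P_X]|+|[T'g(X)]-[P_X]|>t\big\}<c_N.$$
Then $T'T^{-1}=\kappa(I+O(t))$ for some $\kappa>0$. If $T,T'\in O(B)$, one may take $\kappa=1$.

**Proof.** In $N$, fix small balls around $m$ linearly independent points and around their mean. If $c_N$ is small, each ball contains some $P_x$ at which both errors are at most $t$. At these points write $v_j=[Tg(x)]$ and $v_j'=[T'g(x)]$, with $j=0$ for the ball around the mean.

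Then $v_0=\sum_{j\ge1}c_jv_j$ and $v_0'=\sum_{j\ge1}c_j'v_j'$, where $c_j\ge c$ and $c_j'=c_j+O(t)$. Since $T'T^{-1}v_j=\kappa_jv_j'$ with $\kappa_j>0$, we get $\kappa_j/\kappa_0=c_j'/c_j=1+O(t)$. This proves the first claim. The second follows by taking determinants. ∎

**Theorem 1 (Rigidity).** Let $\mathcal C$ be a connected component of $\mathcal R$ and let $\delta>0$. If $D(g)\le\delta$, there is $T\in O(B)$ such that
$$\|[Tg]-[P]\|_K\le C_K\,\delta\qquad\text{for every compact }K\subset\mathcal C.\tag{2.5}$$
In particular, the bound is $C_K\sqrt\epsilon$ when $g$ represents a metric with excess risk at most $\epsilon>0$.

**Proof.** Say that $T$ *fits* near a point if (2.5) holds on a neighbourhood of it that does not depend on $g$ or $\rho$. In each estimate we may assume that $\delta$ is small, since the left side of (2.5) is at most $2$. In this proof $T^*$ is defined by $B(Tv,T^*v')=B(v,v')$.

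*Interior points.* Let $P_0\in\mathcal R\cap\Delta^\circ$. Since $B(P_0,\cdot)$ takes both signs at the vertices, there is $Q_0\in\Delta^\circ$ with $B(P_0,Q_0)=0$. Choose an invertible $A$ such that $AP_0=(0,0,1)$ and the $b$-coordinate of $Av$ is $B(v,Q_0)$. Define $A'$ by $\beta(Av,A'v')=B(v,v')$. Then $A'Q_0=(0,0,1)$.

The formulas $\hat z=AP/(AP)_m$ and $\hat z'=A'Q/(A'Q)_m$ define smooth charts near $P_0$ and $Q_0$. The map $\operatorname{diag}(I,s,1/s)$ preserves $\beta$ and acts on the charts by $(a,b)\mapsto(sa,s^2b)$. After composing $A$ and $A'$ with it for a large fixed $s$, both charts cover $\mathbb B_{n_0}$.

By Assumption 1, the laws of $(z,[Ag(X)])$ and $(z',[A'g(X')])$ become configurations over $\mathbb B_{n_0}$ after reweighting by factors bounded above and below. They satisfy $\|\omega\|+\|\omega'\|\le C\delta$. Proposition 1 gives a matrix $T$ that fits near $P_0$, with $T^*$ fitting near $Q_0$.

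*Boundary points.* Let $P_0\in\mathcal R\setminus\Delta^\circ$. It has two positive coordinates $j,l$. The set $\{Q\in\Delta^\circ:B(P_0,Q)=0\}$ has dimension $m-2$, so it contains a point $Q_0$ whose coordinates $j,l$ are not both $\gamma$. Then $Q_0\in\mathcal R$, and some $S$ fits near $Q_0$. Use charts as above, with $v=[AS^*g]$ and $v'=[A'Sg]$. Lemma 2 with a fixed $L$ shows that $S^*$ fits near $P_0$.

*Gluing.* Choose $P_0,Q_0\in\mathcal C\cap\Delta^\circ$ with $B(P_0,Q_0)=0$. If $\mathcal R$ is connected, any such pair in $\Delta^\circ$ lies in $\mathcal R$. If $\mathcal C=\mathcal C_i$, take $P_0=Q_0$ on the segment from $o$ to $e_i$. Let $T$ be the matrix obtained for this pair.

By Lemma 5 and Chebyshev's inequality, matrices that fit on overlapping neighbourhoods agree up to a positive scalar and a factor $I+O(\delta)$. By connectedness, $T$ fits near every point of $\mathcal C$. Compactness gives (2.5).

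Both $T$ and $T^*$ fit near $Q_0$. After rescaling $T$, we therefore have $S:=T^*T^{-1}=I+O(\delta)$. This matrix is self-adjoint for $B$, and so is its square root given by the binomial series. Hence
$$B(S^{1/2}Tv,S^{1/2}Tv')=B(Tv,T^*v')=B(v,v').$$
The matrix $S^{1/2}T$ lies in $O(B)$ and still satisfies (2.5). ∎

**Remark.** The square root is optimal. Rounding $P_x$ to a grid of mesh $t$ gives excess risk $O(t^2)$ by (2.2). Every function of the rounded vector is at distance at least $ct$ from $[P]$ on any $K$ with nonempty interior.

## 3 Recovery of the conditional probabilities

Theorem 1 leaves finitely many free parameters, and only the boundary of the simplex can fix them. Moving the simplex by $t$ pushes out a layer of mass $t$, with squared displacement $t^2$. This is the source of the cube root.

**Lemma 6.** In the setting of Theorem 1, let $\rho_n,g_n,\delta_n$ and $T_n=S_n^{-1}$ satisfy (2.5). Suppose that $t_n\to0$, $(S_n-I)/t_n\to M$ and $\delta_n^2=o(t_n^3)$. Then $(MQ)_j\ge0$ for every $Q\in\mathcal C$ with $Q_j=0$.

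**Proof.** Suppose $(MQ)_j=-3c<0$. For large $n$, every $P$ in a small compact neighbourhood of $Q$ with $P_j\le ct_n$ satisfies $(S_nP)_j\le-ct_n$. Such $P$ have probability at least $c't_n$. Since $g_n$ has nonnegative coordinates, (2.5) gives $t_n^3\le C\delta_n^2$, a contradiction. ∎

**Recovery from the embedding.** We first decide when $g$ itself must be close to $P$.

**Theorem 2 (Recovery or collapse).** Let $m\ge3$ and suppose Assumption 1 holds.

(a) Let $w>m-2$ and $w\ne m-1$. If $g$ represents $d$, then for every compact $K\subset\mathcal R$,
$$\min_\Pi\|g-\Pi P\|_K\le C_K\big(\mathcal E(d)-\mathcal E(d_\rho)\big)^{1/3},$$
where $\Pi$ runs over the permutation matrices.

(b) Let $w\le m-2$ or $w=m-1$. There are embeddings $g_n$ that converge almost surely to a constant and represent metrics whose excess risk tends to zero. If $w\ne m-2$, the convergence can be made uniform and the excess risk exactly zero.

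**Proof.** (a) Here $\gamma<1/2$, so $\mathcal R$ is connected. The inverse of the matrix of $B$ is $I+\alpha\mathbf 1\mathbf 1^\top$, where $\alpha=1/(w+1-m)$. The hypothesis says that $\alpha>0$ or $\alpha<-1$. The rows $r_i$ of any $S\in O(B)$ and their sums $s_i$ satisfy
$$\langle r_i,r_j\rangle+\alpha s_is_j=\delta_{ij}+\alpha.\tag{3.1}$$

Suppose $S$ has nonnegative entries. Then (3.1) gives $1+\alpha\le(1+\alpha)s_i^2$, and $\alpha s_is_j\le\alpha$ for $i\ne j$. In either range of $\alpha$ this forces all $s_i=1$. The rows are then orthonormal probability vectors, so $S$ is a permutation matrix.

By Lemma 1 it suffices to prove the bound $C_K\delta^{2/3}$ whenever $D(g)\le\delta$ and $\delta>0$. Suppose this fails. Then there are $\rho_n,g_n,\delta_n$ for which the left side exceeds $n\delta_n^{2/3}$, and so $\delta_n\to0$. Let $T_n=S_n^{-1}$ be given by Theorem 1.

Any $Q\in\Delta^\circ$ is interior to the cone spanned by $m$ points of $\mathcal R$ near the vertices. By (2.5), the direction of each of these points is a limit of directions $[T_ng_n(x_n)]$. Hence, for large $n$, $Q$ is a positive combination of values of $T_ng_n$, and $S_nQ$ has nonnegative coordinates. It follows that every limit point of $S_n/\|S_n\|$ has nonnegative entries.

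If $\|S_n\|\to\infty$ along a subsequence, (3.1) shows that each row $r$ of such a limit satisfies $|r|^2+\alpha\|r\|_1^2=0$. This forces every row to vanish, which is impossible. So a subsequence of $S_n$ converges to a permutation matrix. After relabelling, $S_n\to I$.

Put $t_n=\|S_n-I\|$. Since $\|g_n-P\|_K\le C(t_n+\delta_n)$, we have $\delta_n^2=o(t_n^3)$. Along a subsequence, $(S_n-I)/t_n\to M$, where $\|M\|=1$ and $M$ is skew-adjoint for $B$. Apply Lemma 6 and let $Q\to e_l$ within the facet $\{Q_j=0\}$. This shows that $M_{jl}\ge0$ for $j\ne l$.

Thus $e^{sM}\in O(B)$ has nonnegative entries for every $s\ge0$. Each $e^{sM}$ is then a permutation matrix, so $M=0$, a contradiction.

(b) If $w=m-1$, then $B(P,Q)=\langle P-o,Q-o\rangle$ on $\Delta$. Take $g_n=o+(P-o)/n$.

Let $w\le m-2$, so that $\gamma\ge1/(m-1)$. The vector $y=(\gamma,\dots,\gamma,1-(m-1)\gamma)$ satisfies
$$B(y,y)=(1-(m-1)\gamma)(1-m\gamma)\ge0>B(o,o).$$
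Hence some $\zeta$ on the segment $(o,y]$ has $B(\zeta,\zeta)=0$. Its coordinates are at most $\gamma$, and the last one is smaller. Thus $B(\zeta,\cdot)<0$ on $\Delta^\circ$.

Choose $Q\in\Delta^\circ$ with $B(Q,Q)=0$. Let $S_n\in O(B)$ multiply $Q$ by $n$, multiply $\zeta$ by $1/n$, and fix their $B$-orthogonal complement. Then
$$\frac1nS_nP\longrightarrow\frac{B(P,\zeta)}{B(Q,\zeta)}\,Q,$$
and the coefficient is positive on $\Delta^\circ$.

Put $g_n=S_nP/\langle\mathbf 1,S_nP\rangle$ where $S_nP$ has positive coordinates, and $g_n=Q$ elsewhere. Then $g_n\to Q$ almost surely. For almost every pair, $-\operatorname{sgn}B(g_n(x),g_n(x'))$ equals $d_\rho(x,x')$ for all large $n$. Bounded convergence gives the first claim. If $w<m-2$, then $\zeta\ne y$, so $B(\zeta,\cdot)<0$ on all of $\Delta$. This gives the second claim. ∎

**Remark.** Part (b) also gives collapse with vanishing excess risk for the ramps $F_{a_n}$, when $a_n\to0$ fast enough. It makes no claim about a fixed ramp or a particular optimizer.

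A qualitative form of part (a) needs only a density that is positive almost everywhere, as for Gaussian mixtures with a common covariance and affinely independent means. Indeed, reweight $\rho_X$ so that $P_X$ becomes uniform. Vanishing excess risk implies $D(g_n)\to0$ for the new law, by absolute continuity. Hence $g_n\to P$ in probability on $\{P_X\in\mathcal R\}$, up to permutations.

**Recovery from the metric.** Let $w=1$, as in [18]. The embedding may now collapse, but the metric can still contain the probabilities. We use the following fact for $P,Q\in\Delta$:
$$B(P,Q)>0\quad\Longrightarrow\quad P_i>\tfrac12\text{ and }Q_i>\tfrac12\text{ for some }i.\tag{3.2}$$
Indeed, some $P_i$ exceeds $1/2$, and $\langle P,Q\rangle\le P_iQ_i+(1-P_i)(1-Q_i)=\frac12+2(P_i-\frac12)(Q_i-\frac12)$.

By (3.2), the minority labels can be permuted separately in each corner without changing the true metric. The natural target is therefore the decreasing rearrangement $P_x^\downarrow$. Recall that sorting is 1-Lipschitz.

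**Theorem 3 (Four classes are necessary and sufficient).** Let $w=1$.

(a) Let $m\ge4$, and let $\rho,\tilde\rho$ satisfy Assumption 1 and have the same marginal. If some measurable $d$ has excess risk at most $\epsilon$ under both, then for every compact $K\subset\{1/2<\max_iP_i<1\}$,
$$\|\tilde P^\downarrow-P^\downarrow\|_K\le C_K\,\epsilon^{1/3}.$$

(b) For $m\in\{2,3\}$ there are such $\rho,\tilde\rho$ with the same true metric and with $\max_i\tilde P_i\ne\max_iP_i$ almost everywhere on $\{P_1>1/2\}$.

**Proof.** (a) We may assume $K\subset\mathcal C_1$. If the claim fails, Lemma 1(b) gives a sequence of pairs with $D(\tilde P)\le\delta_n$ and $\|\tilde P^\downarrow-P^\downarrow\|_K>n\delta_n^{2/3}>0$. We suppress the index $n$ on $P$ and $\tilde P$. Apply Theorem 1 on $\mathcal C_1$ with $g=\tilde P$, and call the resulting matrix $S_n^{-1}$.

Pass to a subsequence on which $S_n/\|S_n\|$ converges to some $S_0\neq0$. On $\{P\in\mathcal C_1\}$ we have $[\tilde P]-[S_0P]\to0$ in probability. Since $\tilde P$ has a bounded density, it cannot concentrate near a proper subspace. So $S_0$ is invertible. As $|\det S_n|=1$, it follows that $S_n\to S\in O(B)$.

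Let $\Gamma_i$ be the closed cone over $\mathcal C_i$. The cone $S\Gamma_1$ lies in the nonnegative orthant, and $B(SQ,Se_1)>0$ for $Q\in\mathcal C_1$. By (3.2), it lies in a single $\Gamma_j$. Relabel $\tilde\rho$ so that $j=1$.

The quantity $D(\tilde P)$ is symmetric in the two distributions. Exchanging their roles gives $S_n'\to S'$, with $S'\Gamma_1$ contained in a single $\Gamma_l$. Fix a small ball $N$ with closure in $\mathcal C_1\cap\Delta^\circ$. On $\{P\in N\}$, the vector $\tilde P$ stays in a fixed compact subset of $\mathcal C_1$, except with probability tending to zero. Lemma 5 and Chebyshev's inequality therefore give
$$S_n'=S_n^{-1}+O(\delta_n).\tag{3.3}$$
Thus $\Gamma_1\subset S^{-1}\Gamma_1\subset\Gamma_l$, which forces $S\Gamma_1=\Gamma_1$.

The extreme rays of $\Gamma_1$ are spanned by $e_1$ and by $q_j=(e_1+e_j)/2$ for $2\le j\le m$. They satisfy
$$B(e_1,e_1)=\tfrac12,\qquad B(e_1,q_j)=B(q_j,q_j)=0,\qquad B(q_j,q_l)=-\tfrac14\quad(j\ne l).\tag{3.4}$$
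Hence $Se_1=e_1$ and $Sq_j=\kappa_jq_{\pi(j)}$ for a permutation $\pi$, where $\kappa_j>0$ and $\kappa_j\kappa_l=1$ for $j\ne l$. There are at least three indices $j$, so every $\kappa_j=1$. Thus $S$ is a permutation matrix, and after relabelling $S=I$.

Put $t_n=\|S_n-I\|$. As in the proof of Theorem 2, $\delta_n^2=o(t_n^3)$, and a subsequence of $(S_n-I)/t_n$ converges to some $M\ne0$ that is skew-adjoint for $B$. By (3.3), $(S_n'-I)/t_n\to-M$. Lemma 6, applied to both sequences, gives $(MQ)_j=0$ whenever $Q\in\mathcal C_1$ and $Q_j=0$.

By continuity, $Me_1\in\mathbb Re_1$ and $Mq_j\in\operatorname{span}(e_1,q_j)$. Skew-adjointness and (3.4) give $Me_1=0$ and $Mq_j=\lambda_jq_j$, with $\lambda_j+\lambda_l=0$ for $j\ne l$. Since $m\ge4$, this forces $M=0$, a contradiction.

(b) Let $P_X$ be uniform. For $m=2$ the true metric depends only on the side of $1/2$ on which $P_1$ lies. Compose $P_1$ with a diffeomorphism of $[1/2,1]$ that is $C^1$-close to the identity and has no interior fixed point.

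For $m=3$, the map $e_1\mapsto e_1$, $q_2\mapsto\kappa q_2$, $q_3\mapsto q_3/\kappa$ preserves both $B$ and $\Gamma_1$. Define $\tilde P$ by its normalized action on $\mathcal C_1$, and put $\tilde P=P$ elsewhere. By (3.2) the true metric is unchanged almost everywhere, and Assumption 1 holds for $\kappa$ close to $1$. If $P=se_1+t_2q_2+t_3q_3$, then $2P_1-1=s$, whereas
$$2\tilde P_1-1=\frac{s}{s+\kappa t_2+t_3/\kappa}.$$
For $\kappa\ne1$ these differ almost everywhere. ∎

**Remark.** Part (a) gives a decoder that uses no labels. Given $d,\rho_X,\Lambda$ and $\epsilon$, choose any $\tilde P$ satisfying Assumption 1 under which $d$ has excess risk at most $\epsilon$. The true $P$ is one such choice. We make no claim about the cost of computing this decoder.

By (2.2), the noise condition of [18] holds with exponent one. For probabilities in $W^{r,\infty}([0,1]^p)$ and sample size $n$, the excess risk bound of [18] is then $n^{-2r/(p+3r)}$. With that bound, the learned metric alone determines $P^\downarrow$ on $K$ to accuracy $n^{-2r/(3p+9r)}$. Both rates are up to logarithmic factors.

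**Optimality of the exponent.** One construction gives the lower bound for both theorems.

**Theorem 4 (Lower bound).** Let $m\ge3$ and $w\ne m-1$. Let $P_X$ be uniform, and let $K$ have nonempty interior. For every small $t>0$ there is an embedding $g$ such that $g(X)$ has density in $[1/\Lambda,\Lambda]$ and $d=-\operatorname{sgn}B(g(x),g(x'))$ satisfies
$$\mathcal E(d)-\mathcal E(d_\rho)\le Ct^3,\qquad\|g^\downarrow-P^\downarrow\|_K\ge ct.$$
Consequently the exponent $1/3$ in Theorems 2(a) and 3(a) cannot be increased.

**Proof.** Fix $M\ne0$ that is skew-adjoint for $B$. Put $\phi_t(P)=e^{tM}P/\langle\mathbf 1,e^{tM}P\rangle$, so that $\phi_t-\mathrm{id}=O(t)$ in $C^1(\Delta)$. For a large fixed $L$ define
$$\Phi(P)=P+\min\Big\{1,\frac{\min_iP_i}{Lt}\Big\}\big(\phi_t(P)-P\big)$$
on $\Delta$, and extend $\Phi$ by the identity to the affine hull of $\Delta$.

The map $\Phi-\mathrm{id}$ has Lipschitz constant $O(t+1/L)$. So $\Phi$ is a bi-Lipschitz bijection with Jacobian close to $1$. It fixes the complement of $\Delta$ and therefore maps $\Delta$ onto itself. Hence $g=\Phi(P)$ has the required density.

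Since $\phi_t$ preserves the sign of $B$, an error requires one of the two points to lie in the layer $\{\min_iP_i<Lt\}$. This has probability $O(t)$. An error also requires $|B(P_x,P_{x'})|\le Ct$, which has conditional probability $O(t)$ by (2.2). Each error costs $O(t)$, so the excess risk is $O(t^3)$.

Outside the layer, $g-P=t(MP-\langle\mathbf 1,MP\rangle P)+O(t^2)$. The polynomial in parentheses is not identically zero, because $M$ is not a scalar matrix. Choose a closed ball in $K\cap\Delta^\circ$ on which it does not vanish and the coordinates of $P$ are distinct. There $|g^\downarrow-P^\downarrow|=|g-P|\ge ct$.

For Theorem 2(a), use $|g-\Pi P|\ge|g^\downarrow-P^\downarrow|$. For Theorem 3(a), take $\tilde P=g$, so that $d=d_{\tilde\rho}$. ∎

## 4 Conclusion

The hinge loss on pairs retains information about conditional probabilities that the hinge loss on single points discards. When $P_X$ fills the simplex, the unweighted metric determines the sorted probabilities on $\{\max_iP_i>1/2\}$ exactly when there are at least four classes. The embedding itself is forced to learn them exactly when similar pairs have weight $w>m-2$ with $w\ne m-1$. In both cases the optimal error is the cube root of the excess risk.

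Our constants come from compactness arguments. Their dependence on $m$, and on the distance from $K$ to the complement of $\mathcal R$, remains open. So does recovery when $P_X$ occupies only part of the simplex.
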